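# Weight Decay in Wide ReLU Networks: Superexponentially Many Feature Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide two-layer ReLU network trained by noisy stochastic gradient descent with weight decay learns finitely many features. Liang, Jacobs and Montúfar (2026) bound their number by $2\mathcal P-1$ for every positive weight decay, where $\mathcal P$ counts the linear dichotomies of the training inputs. We ask how often the set of learned features changes when the data are fixed and the weight decay varies. We determine the worst case up to an absolute constant in the exponent, uniformly in the sample size $M$ and the input dimension $d$. For $d=1$ the answer is $2^{\Theta(M)}$: on equally spaced inputs, the knots of the learned function can switch on and off in a complete Gray code. For every $d\ge2$ the answer is $\mathcal P^{\Theta(M)}$, which is $M^{\Theta(M)}$ in the plane and $2^{\Theta(M^2)}$ in high dimension. The lower bounds hold on open sets of data, whichever solution noisy SGD selects.

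## 1 Introduction

An overparameterized network can fit its training data in many ways, and the study of *implicit bias* seeks to describe the fit that training selects. For two-layer ReLU networks in the mean-field regime (Mei et al., 2018), a detailed description is available. As the noise vanishes, noisy SGD with weight decay learns a piecewise affine function (Shevchenko et al., 2022; Liang et al., 2026). Its features are finitely many, and each is identified by its activation pattern on the training inputs.

This description has the same form for every weight decay $\lambda>0$, but it does not relate the features at different values of $\lambda$. Since weight decay promotes sparsity, one might expect features to disappear one by one as $\lambda$ grows. In fixed dimension there are polynomially many activation patterns, so there would be polynomially many changes. This leads to our question: *How many different sets of features can one data set produce as the weight decay varies?*

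**Main Contributions.** Call a maximal interval of weight decays with the same learned activation patterns a *phase*.

- In Theorem 5, we show that every data set has at most $(2\mathcal P)^{O(M)}$ phases, and at most $2^{O(M)}$ if $d=1$.
- In Theorem 6, we construct $4K+3$ equally spaced univariate data points for which $K$ knots appear in all $2^K$ combinations. The effective width changes at least $2^K-1$ times.
- In Theorem 7, we construct, for every $d\ge2$, data with $\mathcal P^{\Omega(M)}$ different feature sets. Both upper bounds are therefore sharp up to the constant in the exponent.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 state and discuss the results. Section 6 explains the proofs and reduces Theorem 7 to two propositions. The appendices contain the remaining arguments.

## 2 Related Work

**Finite Width at a Fixed Weight Decay.** Infinitely wide shallow networks with weight decay solve a convex problem over measures (Bach, 2017), which has a finite convex reformulation (Pilanci and Ergen, 2020). Its minimizers have finitely many neurons (de Dios and Bruna, 2020; Del Grande et al., 2026), whose directions are determined by the dual optimum (Kim et al., 2025). We use this duality throughout. The closest work on the dependence on $\lambda$ is that of Mishkin and Pilanci (2023), who study the continuity of ReLU solution paths. We know of no earlier determination of the number of phases.

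**Complexity of Regularization Paths.** Mairal and Yu (2012) show that a lasso path with $M$ samples and $M$ variables can have $(3^M+1)/2$ segments. Gärtner et al. (2012) give an exponential lower bound for support vector machines, in a dimension that grows with the sample size. Structured problems can be much simpler: the weighted one-dimensional fused lasso has quadratic path complexity (Bento et al., 2018).

**Folding Constructions.** We borrow two ideas. Reflecting a path at each new scale goes back to worst-case linear programs (Klee and Minty, 1972; Murty, 1980; Amenta and Ziegler, 1999), and also underlies the example of Mairal and Yu. Composing sawtooth maps is the standard way to build deep networks with many linear regions (Montúfar et al., 2014; Telgarsky, 2016). Our contribution is to realize such compositions in the optimality conditions of a shallow network, using few data points.

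## 3 Preliminaries

### 3.1 The Vanishing-Noise Limit

Let $\{(x_j,y_j)\}_{j=1}^M\subset\mathbb R^d\times\mathbb R$ have distinct inputs $\mathcal X$, and write $\tilde x=(x,1)$. The number $\mathcal P(\mathcal X)$ of unordered linear dichotomies satisfies
$$M\le\mathcal P(\mathcal X)\le\mathcal P_{M,d}:=\sum_{i=0}^d\binom{M-1}{i}.$$
The lower bound follows by sweeping a generic hyperplane, and the upper bound is due to Cover (1965).

We use the truncated neuron $\sigma^m(x,\theta)=a^m(x^\top w^m+b)_+^m$, $\theta=(a,w,b)$, of Liang et al. (2026). Here $v^m$ is the projection of $v$ onto the ball of radius $m$, and $(t)_+^m\in[0,2m^2]$ equals $t_+$ for $t\le m^2$. After smoothing is removed, the stationary measure of noisy SGD is the minimizer of
$$F(\rho)=\frac1{2M}\sum_j\Big(\int\sigma^m(x_j,\theta)\,d\rho-y_j\Big)^2+\frac\lambda2\int\|\theta\|^2d\rho-\frac1\beta H(\rho),$$
where $H$ is the entropy. A *learned function at $\lambda$* is a pointwise limit of the corresponding predictors along a sequence $(\beta_n,\lambda_n,m_n)\to(\infty,\lambda,\infty)$ satisfying their Assumption 2.

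For a signed measure $\mu$ on $\mathbb S^d$, put $h_\mu(x)=\int(\tilde x^\top u)_+d\mu(u)$ and
$$J_\lambda(\mu)=\frac1{2M}\sum_j(h_\mu(x_j)-y_j)^2+\lambda\|\mu\|_{\rm TV}.$$
For $p\in\mathbb R^M$, let
$$g_p(z)=\sum_jp_j(\tilde x_j^\top z)_+,\qquad \mathcal C=\{p:|g_p(z)|\le\|z\|\text{ for all }z\}.$$
Finally, define
$$p(\lambda)=\operatorname*{argmax}_{p\in\mathcal C}\Big(y^\top p-\frac{\lambda M}2\|p\|^2\Big),\qquad \hat\Omega(\lambda)=\{u\in\mathbb S^d:|g_{p(\lambda)}(u)|=1\}.\tag{1}$$

The following lemma is standard.

**Lemma 1 (Optimality Conditions).** *Minimizers of $J_\lambda$ exist. A measure $\mu$ is a minimizer if and only if the vector $p_j=(y_j-h_\mu(x_j))/(\lambda M)$ lies in $\mathcal C$ and $\mu=g_p|\mu|$. In that case $p=p(\lambda)$.*

**Proposition 2 (Learned Functions Are Minimizers).** *Every learned function at $\lambda$ equals $h_\mu$ for a minimizer $\mu$ of $J_\lambda$.*

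In particular, the limiting cluster set $\hat\Omega^*$ of Liang et al. (2026, Proposition 10), which is defined through the residuals, equals $\hat\Omega(\lambda)$.

### 3.2 Feature Sets and Phases

The *pattern* of $z\in\mathbb R^{d+1}$ is $(\operatorname{sgn}\tilde x_j^\top z)_{j\le M}$.

**Definition 3.** The *feature set* $\mathcal A(\lambda)$ is the set of patterns of the points of $\hat\Omega(\lambda)$. A *phase* is a maximal interval, possibly a single point, on which $\mathcal A$ is constant.

Two values $\lambda,\lambda'$ are *separated* if the following holds, possibly after exchanging them. Every minimizer of $J_\lambda$ has an atom $u$ such that, for each $u'\in\hat\Omega(\lambda')$, some input satisfies $(\tilde x_j^\top u)(\tilde x_j^\top u')<0$.

Separated values have different feature sets, and the difference involves a neuron with nonzero output weight.

**Lemma 4 (Stability).** *The data sets for which two given values are separated form an open set.*

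## 4 Main Results

### 4.1 An Upper Bound from the Geometry of the Inputs

**Theorem 5 (Number of Phases).** *There is an absolute constant $C$ such that every data set has at most $(2\mathcal P(\mathcal X))^{CM}$ phases. If $d=1$, it has at most $2^{CM}$ phases.*

### 4.2 Exponentially Many Feature Sets on the Line

**Theorem 6 (Knots Follow a Gray Code).** *For every $K\ge1$ there are a univariate data set with $4K+3$ equally spaced inputs and values $\lambda_1<\dots<\lambda_{2^K}$ with the following properties.*

1. *At each $\lambda_i$ the learned function is unique and convex. Its knots are $K+1$ fixed inputs together with a subset $S_i$ of $K$ other fixed inputs.*
2. *The sets $S_1,\dots,S_{2^K}$ run through all subsets, and consecutive sets differ in exactly one element.*
3. *The values $\lambda_i$ are pairwise separated.*

Only $O(M)$ patterns exist on the line, so some feature is gained and lost exponentially often.

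### 4.3 Superexponentially Many Feature Sets in Higher Dimensions

**Theorem 7 (Sharpness in Every Dimension $d\ge2$).** *There are absolute constants $c,M_0>0$ with the following property. For all $d\ge2$ and $M\ge M_0$, some data set with at most $M$ inputs in $\mathbb R^d$ has at least $\mathcal P_{M,d}^{\,cM}$ pairwise separated weight decays in $[\frac12,1]$.*

**Corollary 8.** *Let $\mathcal N(M,d)$ be the largest number of phases of a data set with at most $M$ inputs in $\mathbb R^d$. For $M\ge M_0$, with absolute implied constants,*
$$\log\mathcal N(M,1)\asymp M,\qquad \log\mathcal N(M,d)\asymp M\log\mathcal P_{M,d}\quad(d\ge2).$$
*The same holds for the largest number of distinct feature sets.*

## 5 Discussion of the Main Results

**The Role of Dimension.** Both bounds match a count of candidates. An optimal network can be chosen with at most $M$ neurons. There are $2^{\Theta(M)}$ families of at most $M$ patterns on the line, and $\mathcal P_{M,d}^{\Theta(M)}$ for generic inputs with $d\ge2$. A single path can therefore visit a fixed positive power of that number of feature sets.

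**The Role of Degeneracy.** By Lemma 4, the lower bounds survive small perturbations of all inputs and labels. In particular, they hold for inputs in general position. By Proposition 2, they do not depend on how the noise chooses among minimizers.

**Comparison with Liang et al. (2026).** Their theorems control each feature set through $\mathcal P(\mathcal X)$. The same quantity controls the whole path, but with an exponent of order $M$. In fixed dimension, one weight decay requires a convex program of polynomial size (Pilanci and Ergen, 2020), whereas the list of phases can be exponentially long already for $d=1$.

**Comparison with Mairal and Yu (2012).** Their construction chooses the design matrix freely. Here the inputs determine the dictionary, and in Theorem 6 they are equally spaced. Moreover, a construction that spends a data point on each reflection yields only $2^{O(M)}$ phases. To go further, Theorem 7 lets many neurons cross the same data points.

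## 6 Proof of the Main Results

### 6.1 The Upper Bound and the Univariate Case

Once the patterns of at most $M$ neurons are specified, the optimality conditions are quadratic in $2M+1$ unknowns, whatever the dimension. Theorem 5 follows by counting connected components (Appendix B).

For Theorem 6, we split the inputs into blocks of four. A block transmits a displacement from one end to the other, with a sign that depends on whether its middle knot is present. Each new block thus runs through the previous path backward and then forward (Appendix C).

### 6.2 Hinge Programs

For Theorem 7, we magnify a small neighborhood of one direction in parameter space. The sphere becomes flat, and (1) becomes a linear program.

A *hinge program* consists of affine functions $\ell_0,\dots,\ell_N$ on $\mathbb R^d$ and the family
$$G_q=\ell_0+\sum_{i=1}^Nq_i(\ell_i)_+ .$$
Some coefficients $q_i$ are *fixed*. One coefficient $q_\circ$, the *drive*, is set to a parameter $s$. The others are *free*, and the program is
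$$\text{maximize }\sum_{i\text{ free}}c_iq_i\quad\text{subject to }G_q\le0\text{ on }\mathbb R^d.\tag{2}$$
We call $s>0$ *regular* if:

- (a) problem (2) has a unique solution $q^s$;
- (b) $G_{q^s}(\xi)\le C-\|\xi\|/C$ for some $C>0$;
- (c) some free $\ell_i$ is positive on the *contact set* $Z_s=\{G_{q^s}=0\}$.

The next result turns a hinge program into a data set of the same dimension (Appendix D).

**Proposition 9 (Embedding).** *Let $d\ge2$, and let the gradients of $\ell_1,\dots,\ell_N$ lie in an open linear half-space. Let $\mathcal S$ be a finite set of regular values and let $\varepsilon>0$. There are affine functions $\ell_i'$ with coefficients within $\varepsilon$ of those of $\ell_i$, and a data set of at most $3N+2$ points, with distinguished inputs $x_0,\dots,x_N$, such that the following holds for $s\in\mathcal S$ and $\lambda=1/s$.*

1. *Every $u\in\hat\Omega(\lambda)$ has $\tilde x_0^\top u\ne0$. If $\tilde x_0^\top u<0$, there is a point $\xi_u$ within $\varepsilon$ of $Z_s$ with $\operatorname{sgn}\tilde x_i^\top u=\operatorname{sgn}\ell_i'(\xi_u)$ for $1\le i\le N$.*
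2. *For every minimizer of $J_\lambda$, there are weights $\pi_u\ge0$ on its atoms with $\tilde x_0^\top u<0$ such that $|\sum_u\pi_u\ell_i'(\xi_u)_+-c_i|\le\varepsilon$ for every free $i$.*

### 6.3 A Chain of Sawtooth Maps

We next arrange $R^2$ stages on a square grid. Each applies a sawtooth with $L^{d-1}$ monotone pieces and passes the result on. A stage has only a constant number of hinges of its own, because the hinges that form the sawtooth are shared along the lines of the grid (Appendix E).

**Proposition 10 (A Program with Many Solutions).** *Let $d\ge2$, let $L\ge8$ be a multiple of $4$, and let $R\ge10L$ be an integer. There is a hinge program with $N\le8R^2+2dL$ and gradients in an open linear half-space, with a set $\mathcal S\subset[1,2]$ of $(L/4)^{(d-1)R^2}$ regular values. Their contact sets lie in a union of disjoint compact sets $\Sigma_0,\dots,\Sigma_{R^2-1}$, and the following holds.*

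1. *For some $\vartheta\in(0,\frac1{20})$ and each $k$, there is a free hinge $\phi_k^+$ with objective coefficient $\vartheta^k$. It is negative on $\Sigma_i$ for $i<k$ and positive on $\Sigma_i$ for $i\ge k$. Moreover, $\phi_k^+<20\phi_{k+1}^+$ on $\Sigma_i$ for $i>k$.*
2. *For distinct $s,s'\in\mathcal S$, there are $k$ and $i\ge1$ such that $\ell_i$ is positive on one of $Z_s\cap\Sigma_k$ and $Z_{s'}\cap\Sigma_k$, and negative on the other.*

### 6.4 Proof of Theorem 7

Apply Proposition 9 to this program, with $\varepsilon$ so small that the strict inequalities of Proposition 10 persist for the perturbed hinges on $\varepsilon$-neighborhoods.

Every minimizer at $\lambda=1/s$ has, for each $k$, an atom $u$ with $\xi_u$ near $\Sigma_k$. Otherwise item 1 of Proposition 10 and item 2 of Proposition 9 would give $\vartheta^k-\varepsilon\le20(\vartheta^{k+1}+\varepsilon)$, or $\vartheta^k\le\varepsilon$ for the last $k$. Both fail for small $\varepsilon$.

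Given $s\ne s'$, take $k$ and $i$ from item 2 of Proposition 10, and an atom $u$ as above. Let $u'\in\hat\Omega(1/s')$.

- If $\tilde x_0^\top u'>0$, then $x_0$ separates $u$ from $u'$.
- If $\xi_{u'}$ is near $\Sigma_{k'}$ with $k'\ne k$, the input belonging to $\phi^+_{\max(k,k')}$ separates them.
- If $\xi_{u'}$ is near $\Sigma_k$, then $x_i$ separates them.

Thus the values $1/s$ are pairwise separated.

Given large $M$, use the construction in dimension $d'=\min\{d,\lfloor M/96\rfloor\}$, with $R=\lfloor\sqrt{M/50}\rfloor$. Let $L$ be the largest multiple of $4$ not exceeding $\min\{R/10,M/(12d')\}$. Then $L\ge8$ and $3N+2\le M$. Padding the inputs with zero coordinates changes neither $\hat\Omega(\lambda)$ nor the minimizers. Finally,
$$(d'-1)R^2\log(L/4)\gtrsim Md'\log(eM/d')\gtrsim M\log\mathcal P_{M,d}.$$
The last step uses $\mathcal P_{M,d}\le(eM/d)^d$ if $d'=d$, and $\mathcal P_{M,d}\le2^M$ otherwise. ∎

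## 7 Conclusion

The geometry of the inputs limits the number of features learned at one weight decay, but leaves great freedom in how these features change. In the worst case, the number of feature sets is exponential on the line and superexponential in every higher dimension.

**Limitations.** The constants in the exponents do not match. The constructions use widely separated scales, and many of the changes involve neurons with comparatively tiny weights. We make no claim about typical data or about approximating the path.

**Future work.** It would be interesting to find the expected number of phases for noisy labels, and to decide whether the effective width itself can change superexponentially often.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** Existence follows from weak* compactness of total variation balls. The stated condition is $0\in\partial J_\lambda(\mu)$. If it holds and $p'\in\mathcal C$, then
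$$(y-\lambda Mp)^\top(p'-p)=\int g_{p'}\,d\mu-\|\mu\|_{\rm TV}\le0,$$
so $p$ solves (1). ∎

**Proof of Proposition 2.** Let $h^*$ be the learned function, and let $\rho_n$ minimize the corresponding free energy $F_n$. The second moments of $\rho_n$ are bounded (Liang et al., 2026, Lemma 15), so $H(\rho_n)$ is bounded above.

Write $m=m_n$ and $z^m=(w^m,b)$. Let $\mu_n$ be the image of $a^m\|z^m\|\mathbf 1_{|b|\le m^2/2}\,\rho_n$ under $\theta\mapsto z^m/\|z^m\|$. Then $\|\mu_n\|_{\rm TV}\le\frac12\int\|\theta\|^2d\rho_n$.

Fix $x$ and let $m\ge2\|x\|$. When $|b|\le m^2/2$, the activation is not capped. The remaining parameters have probability $O(m^{-4})$, and $|\sigma^m|\le2m^3$. Hence $h_{\mu_n}(x)\to h^*(x)$. Along a subsequence, $\mu_n$ has a weak* limit $\mu$, with $h_\mu=h^*$ and $J_\lambda(\mu)\le\liminf F_n(\rho_n)$.

Conversely, Carathéodory's theorem gives a minimizer $\sum_{i=1}^Kc_i\delta_{u_i}$ of $J_\lambda$, where zero coefficients are allowed. The uniform measure on the points $\sqrt{K|c_i|}\,(\operatorname{sgn}c_i,u_i)$ represents the same function and has second moment $2\sum|c_i|$. Spreading each atom over an arbitrarily small fixed ball shows that $\limsup F_n(\rho_n)\le\min J_\lambda$. ∎

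**Proof of Lemma 4.** Let a sequence of data sets converge to one for which $\lambda,\lambda'$ are separated, in this order. The objectives converge uniformly on total variation balls. Minimizers therefore accumulate only at minimizers, and $p_n(\lambda')\to p(\lambda')$.

Suppose that minimizers $\mu_n$ at $\lambda$ violate the condition, and pass to a limit $\mu$. Let $u$ be the atom of $\mu$ given by Definition 3. Minimizers are finitely supported (Appendix B), so $\mu_n$ has atoms $u_n\to u$. Each $u_n$ has a partner $u_n'\in\hat\Omega_n(\lambda')$ from which no input separates it. Any limit of $u_n'$ lies in $\hat\Omega(\lambda')$ and is not separated from $u$, a contradiction. ∎

## Appendix B. Proof of Theorem 5

Let $T$ be the number of nonzero patterns. The pattern of $z$ is determined by the two binary patterns of $z\pm v$, for small generic $v$. Hence $T\le4\mathcal P(\mathcal X)^2$.

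For a nonzero pattern $A$, let $P_A(p)$ be the orthogonal projection of $\sum_{A_j=1}p_j\tilde x_j$ onto
$$E_A=\{z:\tilde x_j^\top z=0\text{ whenever }A_j=0\}.$$
The vectors with pattern $A$ form an open subset of $E_A$, on which $g_p(z)=P_A(p)^\top z$. A positive maximum of $|g_p|$ on the sphere, attained at a point with pattern $A$, must therefore be attained at $\pm P_A(p)/\|P_A(p)\|$. In particular, $\hat\Omega(\lambda)$ is finite.

Call $A$ *critical* if $P_A(p)$ or $-P_A(p)$ has pattern $A$, and *active* if in addition $\|P_A(p)\|=1$. Then $p\in\mathcal C$ exactly when $\|P_A(p)\|\le1$ for every critical $A$. The active patterns of $p(\lambda)$ form $\mathcal A(\lambda)$.

Fix a pattern $B$. By Lemma 1 and Carathéodory's theorem for cones, $B\in\mathcal A(\lambda)$ if and only if there are a set $S$ of at most $M$ patterns, a vector $p\in\mathcal C$ and weights $c_A\ge0$ such that all patterns in $S\cup\{B\}$ are active and
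$$y_j-\lambda Mp_j=\sum_{A\in S}c_A\mathbf 1_{A_j=1}\,\tilde x_j^\top P_A(p)\qquad(1\le j\le M).$$
For fixed $S$, these conditions, together with $\lambda>0$, depend only on the signs of $\nu\le T(M+1)+2M+1$ polynomials of degree at most two in the $k\le2M+1$ variables $(\lambda,p,c)$.

Basu et al. (2005) show that the sign conditions of $\nu$ polynomials of degree at most $D$ on $\mathbb R^k$ have in total at most $D(2D-1)^{k-1}\sum_{i\le k}4^i\binom\nu i$ connected components. Each component projects to an interval of values of $\lambda$. Thus $\{\lambda:B\in\mathcal A(\lambda)\}$ is a union of at most
$$I=12^{2M+1}\sum_{i\le M}\binom Ti\sum_{i\le2M+1}\binom\nu i$$
intervals. There are at most $4TI+1$ phases, which is at most $(2\mathcal P(\mathcal X))^{CM}$ because $M\le\mathcal P(\mathcal X)$.

If $d=1$, then $T\le4M$. The vectors with a given pattern form a ray or a planar sector, described by at most two sign conditions. We may then take $\nu\le3T+2M+1$, and $I\le12^{2M+1}2^{T+\nu}=2^{O(M)}$. ∎

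## Appendix C. Proof of Theorem 6

**Step 1. A quadratic program.** Let $X_{ij}=(i-j)_+$ for $-1\le i\le4K+1$ and $j\in\{0,2,\dots,4K\}$. This matrix has full column rank. For $s\in\mathbb R$, consider
$$\min_{c\ge0}\ \tfrac12\|Xc-\bar y\|^2+s\,\omega^\top c.\tag{3}$$
For now take $\omega=\mathbf 1$, and drop the sign constraints on $c_0,c_4,\dots,c_{4K}$. Set $\bar y_{4k}=-\kappa_k$ for $1\le k<K$, and let the other entries be zero.

Write $f=Xc$, $a_k=f_{4k}$ and $e_k=c_{4k-2}/2$. Then $a_0=0$, $\mathbf 1^\top c=f_{4K+1}-a_K$, and
$$f_{4k-4+i}=(1-\tfrac i4)a_{k-1}+\tfrac i4a_k-e_k\min(i,4-i)\qquad(0\le i\le4).$$
The variable $f_{4K+1}$ decouples. It remains to minimize, over $a\in\mathbb R^K$ and $e\ge0$,
$$\sum_{k=1}^KE(a_{k-1},a_k,e_k)+\sum_{k=1}^{K-1}\kappa_ka_k-sa_K,\tag{4}$$
where
$$E(a,a',e)=\tfrac7{16}a^2+\tfrac58aa'+\tfrac{15}{16}a'^2-2e(a+a')+3e^2.$$
The unique minimizer has $e_k=(a_{k-1}+a_k)_+/3$. By convexity, $a_K$ is nondecreasing in $s$.

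**Step 2. Reflection.** We claim that there are constants $\kappa_k$ and values $s_1<\dots<s_{2^K}$ at which all sums $a_{k-1}+a_k$ are nonzero and their signs run through the reflected Gray code. For $K=1$, take $s_1=-1$ and $s_2=1$.

Suppose the claim holds for $K$. Take one of the listed values $s$ and its minimizer, and write $a=a_K$. We extend this minimizer by $a_{K+1}=v-a$ and $e_{K+1}=v_+/3$. In the problem with $K+1$ blocks, stationarity in $a_K$ reads
$$D+\tfrac58v-\tfrac23v_+=0,\qquad D=s+\kappa_K+\tfrac a4.$$
Stationarity in $a_{K+1}$ defines the new parameter $s'$, and the other optimality conditions are unchanged.

For large $\kappa_K$ we have $D>0$ throughout the list. There are then two solutions, $v=-\frac85D<0$ and $v=24D>0$. They give
$$a_{K+1}=-\tfrac85(s+\kappa_K)-\tfrac75a\qquad\text{and}\qquad a_{K+1}=24(s+\kappa_K)+5a.$$
Along the list, the first expression strictly decreases and the second strictly increases. For large $\kappa_K$, all values of the first lie below all values of the second. Since $a_{K+1}$ is nondecreasing in $s'$, ordering by $s'$ gives the old list reversed with a minus sign appended, followed by the old list with a plus sign appended. This proves the claim.

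Now add a large multiple of the columns $0,4,\dots,4K$ of $X$ to $\bar y$. This makes $c_0,c_4,\dots,c_{4K}$ positive at every $s_i$ and leaves the other coefficients unchanged. The resulting vectors solve (3) with strict complementarity:
$$X^\top(\bar y-Xc)\le s\,\omega,\quad\text{with equality exactly on the support of }c.\tag{5}$$
By continuity, the supports and (5) persist for $\omega$ near $\mathbf 1$.

**Step 3. The data set.** Let $x_i=\epsilon i$ and $\omega_j=\sqrt{1+x_j^2}$, with $\epsilon$ small. Choose $p^0$ so that the piecewise affine function $t\mapsto g_{p^0}(1,-t)$ equals

- $\frac12$ on $(-\infty,x_{-1}]$ and at $x_j$ for odd $j<4K$;
- $\omega_j$ at $x_j$ for even $j$;
- $0$ on $[x_{4K+1},\infty)$.

The entries of $p^0$ are the slope changes of this function, and $\epsilon X^\top p^0=\omega$.

The function is nonnegative and lies below $\sqrt{1+t^2}$. It touches this curve only at the even inputs, where it has corners with slopes greater than $1$ on the left and less than $-1$ on the right. Also $g_{p^0}(-1,t)=g_{p^0}(1,-t)-\frac12\in[-\frac12,\frac34]$ and $g_{p^0}(0,\pm1)=0$.

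It follows that, for $p$ near $p^0$, membership in $\mathcal C$ is equivalent to $\epsilon X^\top p\le\omega$. The unit vectors with $|g_p|=1$ are then $(1,-x_j)/\omega_j$ for the indices $j$ at which equality holds.

For small $\delta>0$, set $y=Mp^0+\delta\bar y$ and $\lambda_i=1+\delta\epsilon s_i/M$. Let $c$ solve (3) at $s_i$, and put
$$h(x)=\frac\delta\epsilon\sum_jc_j(x-x_j)_+ .$$
Its normalized residual $p=(y-\delta Xc)/(\lambda_iM)$ is near $p^0$. By (5), $\epsilon X^\top p\le\omega$, with equality exactly on the support of $c$. Lemma 1 shows that $h$ is optimal, and it is unique because the columns of $X$ are independent.

Proposition 2 now gives items 1 and 2. Item 3 holds because an odd input lies strictly between any two even inputs. ∎

## Appendix D. Proof of Proposition 9

The hinges will act near a direction $u_0$. Auxiliary neurons $u_1,\dots,u_{N+1}$ with large weights will force each residual to behave as a fixed, free or driven coefficient.

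**Step 1. Auxiliary directions.** Let $a_i=\nabla\ell_i$. Since $d\ge2$, there are linearly independent $\zeta_-,\zeta_+$ with $a_i^\top\zeta_-<0<a_i^\top\zeta_+$ for $i\ge1$. After a linear change of the variable $\xi$, we may assume $\zeta_-^\top(\zeta_+-\zeta_-)>0$.

Perturb the $\ell_i$ to $\ell_i'$ so that the hyperplanes $a_i^\perp$, $i\ge1$, cut the segment $[\zeta_-,\zeta_+]$ at distinct points, and number them in this order. From now on $a_i=\nabla\ell_i'$, and $G_q'$ denotes the perturbed family. Choose points $\zeta_1=\zeta_-,\dots,\zeta_{N+1}=\zeta_+$ on the segment, with $a_i^\top\zeta_k$ positive for $k>i$ and negative for $k\le i$.

Let $u_0=(1,0)$, and let $u_k$ be the unit vector along $(1,\varrho\zeta_k)$. Put $v_0=u_0$ and $v_k=u_k-u_{k-1}$. For small $\varrho>0$, the vectors $v_1,\dots,v_{N+1}$ have positive pairwise inner products and total length less than one. Their first coordinates are nonzero, because $\|\zeta_k\|$ strictly increases.

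Since all $u_k$ have norm one, every $S\subset\{1,\dots,N+1\}$ satisfies
$$\Big\|v_0+\sum_{j\in S}v_j\Big\|^2=1-2\sum_{j\in S}\ \sum_{1\le i<j,\ i\notin S}v_i^\top v_j .$$
Thus every subset sum of $v_0,\dots,v_{N+1}$ has norm less than one, except for the initial sums $u_k$. The function $g^0(u)=\sum_k(v_k^\top u)_+$ is the largest inner product of $u$ with a subset sum. Hence $0\le g^0\le1$ on the sphere, with value $1$ exactly at the points $u_k$. The maximizing subset at $u_k$ is unique, so $v_i^\top u_k$ is positive for $i\le k$ and negative for $i>k$.

Fix small disjoint closed caps $V_k$ centered at $u_k$ on which these signs persist. For $k\ge1$, require also that the signs of $(0,a_i)^\top u$ persist on $V_k$.

**Step 2. The inputs.** Take small parameters $\eta,\kappa,\delta>0$, and put $w_i=\eta(\kappa\ell_i'(0),a_i)$ for $0\le i\le N$. Then $w_i^\top(1,\kappa\xi)=\eta\kappa\,\ell_i'(\xi)$. We use the following groups of vectors, where $\delta_i=1$ for free indices and $\delta_i=\delta$ for the drive. The last column is used in Step 3.

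| Group | Vectors | Coefficients |
|---|---|---|
| $0$ | $v_0+w_0,\ \ v_1-w_0$ | $1,\ 1$ |
| $i$ fixed | $w_i,\ \ v_{i+1}-q_iw_i$ | $q_i,\ 1$ |
| $i$ free or drive | $w_i,\ \ v_{i+1}\pm\delta_iw_i$ | $q_i,\ \frac12\mp\frac{q_i}{2\delta_i}$ |

For small $\eta$ and $\kappa$, the signs are as follows. On $V_k$ with $k\ge1$, groups $0,\dots,k-1$ are positive and the others are negative. On $V_0$, the vector $v_0+w_0$ is positive, and all remaining vectors other than $w_1,\dots,w_N$ are negative. Moreover, the two vectors of group $0$ are linearly independent, as are $w_i$ and $v_{i+1}$.

All vectors are positive at $u_{N+1}$. After rotating $u_{N+1}$ to the bias axis, each is a positive multiple of some $\tilde x$. This defines $M\le3N+2$ distinct inputs. Let $x_0$ come from $v_1-w_0$, and $x_i$ from $w_i$ for $i\ge1$.

We describe $p\in\mathbb R^M$ by the coefficients $\bar p_v$ in $g_p(u)=\sum_v\bar p_v(v^\top u)_+$, where $v$ runs over the listed vectors. Then
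$$\|p\|^2=\sum_v(v^\top u_{N+1})^2\,\bar p_v^2 .$$

**Step 3. A face of $\mathcal C$.** Let
$$\mathcal F=\{p\in\mathcal C:g_p(u_k)=1\text{ for }1\le k\le N+1\}.$$
For $p\in\mathcal F$, the function $g_p$ is linear near $u_k$ and touches the norm there, so its gradient is $u_k$. Therefore the weighted sum of group $0$ is $u_1$, and that of group $i$ is $v_{i+1}$. This forces the coefficients in the table, for some values of the free and drive coordinates of $q$. Denote the resulting vector by $p[q]$.

In the following estimates, $q$ is within distance one of some $q^s$, $s\in\mathcal S$. Since the ReLU is $1$-Lipschitz, $|g_{p[q]}-g^0|\le C\eta$ on the sphere, uniformly in $\kappa,\delta\le1$. Fix $\eta$ so small that $g_{p[q]}>-1$ on the sphere and $g_{p[q]}<1$ outside the interiors of the caps.

On $V_k$ with $k\ge1$, we have $g_{p[q]}(u)=u_k^\top u$. The cap $V_0$ consists of the directions of $(1,\kappa\xi)$ with $\|\xi\|\le r_0/\kappa$, for some $r_0>0$, and there
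$$g_{p[q]}(1,\kappa\xi)=1+\eta\kappa\,G_q'(\xi).$$
Consequently, $p[q]\in\mathcal F$ if and only if
$$G_q'(\xi)\le\frac{\sqrt{1+\kappa^2\|\xi\|^2}-1}{\eta\kappa}\qquad\text{for }\|\xi\|\le r_0/\kappa.\tag{6}$$
The right side lies between $0$ and $\kappa\|\xi\|^2/(2\eta)$.

**Step 4. The objective on the face.** As $\delta\to0$ with the other parameters fixed,
$$\|p[q]\|^2=\omega_\delta\delta^{-2}q_\circ^2+O(\delta^{-1}),$$
where $\omega_\delta$ has a positive limit. Choose $y^0$ so that
$$(y^0)^\top p=M\omega_\delta\delta^{-2}\,\bar p_{w_\circ}+\delta^{-3/2}\sum_{i\text{ free}}c_i\bar p_{w_i}.$$
With these labels and $\lambda=1/s$, the objective in (1) at $p[q]$, multiplied by $\delta^{3/2}$, equals a constant plus
$$\sum_{i\text{ free}}c_iq_i-\frac{M\omega_\delta}{2s\sqrt\delta}(q_\circ-s)^2+O(\sqrt\delta).\tag{7}$$

Take a sequence of constructions with $\ell_i'\to\ell_i$. In each, choose $\eta$, then $\kappa$, then $\delta$. We can arrange that $r_0/\kappa\to\infty$, $\kappa/\eta\to0$, $\omega_\delta/\sqrt\delta\to\infty$, and the error in (7) tends to zero.

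Decreasing the coefficient in condition (c) gives points $q$ arbitrarily near $q^s$, with $q_\circ=s$ and $G_q\le-\gamma(1+\|\xi\|)$ for some $\gamma>0$. Each such point eventually satisfies (6).

Let $\hat q$ maximize (7) subject to (6) and $\|q-q^s\|\le1$. By comparison with the points just constructed, every accumulation point of $\hat q$ has drive $s$ and objective value at least that of $q^s$. By (6), it is also feasible for (2). Condition (a) gives $\hat q\to q^s$.

The ball constraint is thus eventually inactive. By concavity, $p[\hat q]$ is then the unique maximizer on all of $\mathcal F$. By (b), eventually $G'_{\hat q}(\xi)<0$ whenever $\operatorname{dist}(\xi,Z_s)\ge\varepsilon$. Fix a construction far enough along the sequence for all $s\in\mathcal S$.

**Step 5. Enforcing the face.** Use the labels
$$y_j=y_j^0+\tau\sum_{k=1}^{N+1}(\tilde x_j^\top u_k)_+ .$$
Up to a constant, this subtracts $\tau\sum_k(1-g_p(u_k))$ from the objective in (1). This penalty is nonnegative on $\mathcal C$ and vanishes exactly on $\mathcal F$. Hence $p(1/s)\to p[\hat q]$ as $\tau\to\infty$.

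For large $\tau$, every $u\in\hat\Omega(1/s)$ therefore satisfies $g_{p(1/s)}(u)=1$. It either lies in some $V_k$ with $k\ge1$, or lies in $V_0$ and is the direction of $(1,\kappa\xi_u)$ with $\xi_u$ within $\varepsilon$ of $Z_s$. This proves item 1.

For item 2, fix a free index $i$ and a minimizer $\mu$. Take the inner product of $y-\lambda Mp(\lambda)=(h_\mu(x_j))_j$ with $\dot p=\partial p[q]/\partial q_i$. The function $g_{\dot p}$ vanishes on $V_k$ for $k\ge1$, and equals $(w_i^\top u)_+$ on $V_0$. Thus
$$\int_{V_0}(w_i^\top u)_+\,d\mu=\delta^{-3/2}c_i-\lambda M\,p(\lambda)^\top\dot p .$$
The last term involves only group $i$, so for large $\tau$ it is bounded independently of $\delta$. For small $\delta$, the weights
$$\pi_u=\delta^{3/2}\eta\kappa\,\mu(\{u\})/\|(1,\kappa\xi_u)\|$$
have the required property. ∎

## Appendix E. Proof of Proposition 10

Put $n=d-1$, and use coordinates $\xi_0,\dots,\xi_n$ with basis $e_0,\dots,e_n$.

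**Step 1. One stage.** Let $\sigma_l=R^{-1}(4L^2)^{-l}$. For $1\le l\le n$ and $1\le j\le L$, define
$$\gamma_{lj}(\xi)=\frac{\xi_{l-1}}L+(-1)^j\xi_l,\qquad \psi=\sum_{l,j}(\gamma_{lj}-j\sigma_l)_+ .$$
Let $\Lambda(t)=\operatorname{dist}(Lt,2\mathbb Z)$, a sawtooth map of $[0,1]$, and let $\Lambda^l$ denote its iterates. For $t\in[0,1]$, set
$$\theta_{lj}=\min\{1,(L\Lambda^{l-1}(t)-j+1)_+\}.$$
Then $\sum_j\theta_{lj}=L\Lambda^{l-1}(t)$ and $\sum_j(-1)^j\theta_{lj}=-\Lambda^l(t)$. The following sum therefore telescopes:
$$\psi(\xi)\ge\sum_{l,j}\theta_{lj}(\gamma_{lj}(\xi)-j\sigma_l)=t\xi_0-\Lambda^n(t)\xi_n-\chi(t)=:Q_t(\xi).\tag{8}$$
Here $\chi(t)=\sum_{l,j}j\sigma_l\theta_{lj}$ is continuous and lies in $[0,\frac1{100}]$.

Say that $t$ has *address* $(j_1,\dots,j_n)$ if $j_l-1<L\Lambda^{l-1}(t)<j_l$ for all $l$. Each address defines an open interval that $\Lambda^n$ maps affinely onto $(0,1)$. For such $t$ we have $0<\theta_{lj_l}<1$, so equality in (8) forces
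$$\gamma_{lj_l}(\xi)=j_l\sigma_l\qquad(1\le l\le n).\tag{9}$$

Conversely, take $|\xi_n|\le\sigma_n/2$ and solve (9) backward. Since $\xi_{l-1}=L(j_l\sigma_l-(-1)^{j_l}\xi_l)$, induction gives $|\xi_l|\le\sigma_l/2$ for all $l$. Moreover,
$$\gamma_{lj}(\xi)-j\sigma_l=(j_l-j)\sigma_l+\big((-1)^j-(-1)^{j_l}\big)\xi_l,$$
which is nonnegative for $j<j_l$ and nonpositive for $j>j_l$. Thus equality holds in (8) on a segment $I_t$. This segment lies in the cube $\|\xi\|_\infty\le1/(2R)$ and is parametrized by $\xi_n\in[-\sigma_n/2,\sigma_n/2]$.

**Step 2. Shared hinges.** Write each integer $0\le k<R^2$ as $k=R\alpha_k+r_k$, with $0\le\alpha_k,r_k<R$. Define
$$o_k=L\alpha_ke_0+r_ke_n,\qquad o_k'=o_k-\frac L{2R}e_0,\qquad \phi(\xi)=\frac RL\xi_0+\xi_n.$$
Then $\phi(o_k)=k$ and $\phi(o_k')=k-\frac12$. Let
$$\Sigma_k=\{\xi:\|\xi\|_\infty\le R^2,\ |\phi(\xi)-k|\le\tfrac14\},\qquad \Sigma=\bigcup_k\Sigma_k.$$
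Each segment $o_k+I_t$ lies in $\Sigma_k$.

The set $D_{lj}=\{\gamma_{lj}(o_k):0\le k<R^2\}$ consists of integers. It has at most $2R$ elements if $l\in\{1,n\}$, and one element otherwise. Hence
$$\Psi=\sum_{l,j}\sum_{v\in D_{lj}}(\gamma_{lj}-v-j\sigma_l)_+$$
uses at most $4RL+dL$ hinges. The terms with $v=\gamma_{lj}(o_k)$ sum to $\psi(\cdot-o_k)$. The others sum to a convex function that is affine on the cube $\|\xi-o_k\|_\infty\le\frac14$. Therefore
$$\Psi=\psi(\cdot-o_k)+A_k+W_k,$$
where $A_k$ is affine and $W_k\ge0$ vanishes on that cube.

**Step 3. The program.** The drive hinge is $2\phi+2$. The free hinges are
$$\phi_k^\pm=\phi-k+\frac12\pm\frac{\xi_n-r_k}{16R^2},$$
with coefficients $q_k^\pm$. On $\Sigma_i$, they are at least $\frac18$ if $i\ge k$ and at most $-\frac18$ if $i<k$. For $i>k$ we also have $\phi_k^+\le\phi_{k+1}^++2\le17\phi_{k+1}^+$ on $\Sigma_i$. With the objective $\sum_k\vartheta^k(q_k^++q_k^-)$, this gives item 1.

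The fixed part of $G_q$ is $-\Psi+U-C_1W$, where $U$ and $W$ are as follows.

The function $U$ equals $A_k+r_k/2-2$ on $\Sigma_k$. It requires only $2R^2$ hinges. Indeed, for affine $A$ and large $C$, the function
$$\big(C(\phi-k+\tfrac12)+A\big)_+-\big(C(\phi-k+\tfrac12)\big)_+$$
equals $A$ on $\Sigma_i$ for $i\ge k$ and vanishes on the other sets $\Sigma_i$.

The function $W$ is
$$W(\xi)=\operatorname{dist}\Big(\phi(\xi),\bigcup_k[k-\tfrac14,k+\tfrac14]\Big)+\sum_l(|\xi_l|-R^2)_+ .$$
It is an affine function plus at most $3R^2+2d$ hinges, and it vanishes on $\Sigma$. The distance to a nonempty polyhedron is at most a constant times the total violation of its inequalities (Hoffman, 1952). Hence $W$ dominates a positive multiple of $\operatorname{dist}(\cdot,\Sigma)$.

Altogether, $N\le7R^2+4RL+dL+2d+1\le8R^2+2dL$.

The gradients of the free and drive hinges have positive $e_0$-coordinate. Take a generic vector near $e_0$. Using $\ell_+=\ell+(-\ell)_+$ and absorbing affine terms into $\ell_0$, we can orient every fixed hinge so that its gradient has positive inner product with this vector. All gradients then lie in an open half-space.

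On $\Sigma_k$ we now have
$$G_q=\Gamma_k-\psi(\cdot-o_k)-W_k,\qquad \Gamma_k=\frac{r_k}2-2+s(2\phi+2)+\sum_{i\le k}(q_i^+\phi_i^++q_i^-\phi_i^-).$$
The functions $\phi_k^\pm$ form a basis of the affine functions of $(\xi_0,\xi_n)$ that vanish at $o_k'$. The free coefficients therefore correspond bijectively to the sequences $(\Gamma_k)$ of affine functions of $(\xi_0,\xi_n)$ that satisfy
$$\Gamma_0(o_0')=s-2,\qquad \Gamma_{k+1}(o_{k+1}')=\Gamma_k(o_{k+1}')+\tfrac12(r_{k+1}-r_k).\tag{10}$$

**Step 4. Realizing every sequence of addresses.** Choose an address for each $k$, with all entries congruent to $1$ modulo $4$. There are $(L/4)^{nR^2}$ choices. We seek numbers $t_k$ with these addresses such that $\Gamma_k=Q_{t_k}(\cdot-o_k)$ satisfies (10).

Pick the last $t_k$ arbitrarily in its interval, and proceed backward. With $\Delta=o_{k+1}'-o_k$, the condition on $t_k$ is
$$\big(\tfrac12-\Lambda^n(t_k)\big)\Delta_n+t_k\Delta_0-\chi(t_k)=-\frac L{2R}t_{k+1}-\chi(t_{k+1}).\tag{11}$$
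The pair $(\Delta_0,\Delta_n)$ is either $(-\frac L{2R},1)$ or $(L-\frac L{2R},1-R)$. In both cases $|\Delta_n|\ge1$ and $|\Delta_0|\le|\Delta_n|/8$.

On the closure of the prescribed interval, the first term of (11) runs between $\pm\Delta_n/2$. All other terms together have size at most $(\frac18+\frac1{20}+\frac2{100})|\Delta_n|<|\Delta_n|/2$. The intermediate value theorem gives a solution in the interior.

Finally, set $s=2+\Gamma_0(o_0')\in[1,2]$, and let $q$ be the resulting coefficient vector.

**Step 5. Regularity.** By (8), $G_q\le0$ on $\Sigma$, with equality on each segment $o_k+I_{t_k}$. There are finitely many vectors $q$, and the functions $G_q+C_1W$ are Lipschitz and independent of $C_1$. For large $C_1$, all of them therefore satisfy
$$G_q\le-\operatorname{dist}(\cdot,\Sigma).$$
This gives feasibility and condition (b). It also places the contact set inside $\Sigma$, so (c) holds with the hinge $\phi_0^+$.

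For (a), let $q+\dot q$ be feasible with the same drive, and write $\dot\Gamma_k$ for the change in $\Gamma_k$. Then $\dot q$ lies in the polyhedral cone defined by $\dot\Gamma_k\le0$ at both endpoints of $o_k+I_{t_k}$, for every $k$.

Take a nonzero element of this cone, and let $k$ be the first index with $(\dot q_k^+,\dot q_k^-)\ne0$. Then
$$\dot\Gamma_k=(\dot q_k^++\dot q_k^-)(\phi-k+\tfrac12)+(\dot q_k^+-\dot q_k^-)\frac{\xi_n-r_k}{16R^2}.$$
Evaluating at the midpoint of the segment gives $\dot q_k^++\dot q_k^-\le0$. If equality held, the two endpoints would force $\dot q_k^\pm=0$. So the first nonzero term of the sequence $(\dot q_i^++\dot q_i^-)_i$ is negative.

There are finitely many cones, each with finitely many generators. For small $\vartheta\in(0,\frac1{20})$, the objective is strictly negative on every nonzero generator. Hence $q$ is the unique solution of (2). In particular, different choices of addresses give different values of $s$.

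**Step 6. Distinguishing the solutions.** Suppose two choices differ at stage $k$ and level $l$, with entries $j_l<j_l'$. The integer $j=j_l+2$ lies strictly between them. All three are odd, so $\gamma_{lj}=\gamma_{lj_l}=\gamma_{lj_l'}$.

Consider the hinge $\gamma_{lj}-\gamma_{lj}(o_k)-j\sigma_l$ of $\Psi$. By (9), it equals $(j_l-j)\sigma_l<0$ on the part of the first contact set in $\Sigma_k$, and $(j_l'-j)\sigma_l>0$ on that of the second. Reorienting the hinge in Step 3 only exchanges these signs. This proves item 2. ∎
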